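# Minimum variance procedures for PAC learning *k*-term-DNF formulas

Claude

*Autonomous unpublished manuscript*

**Abstract**

Apolloni and Gentile proposed to rank learning procedures by the variance of their error probability. We determine how small this variance can be for a procedure that learns from $m$ examples, in the worst case over targets and distributions. With unrestricted hypotheses the answer is $\Theta(d/m^2)$ for every class of Vapnik–Chervonenkis dimension $d\ge2$, whereas optimal PAC bounds yield only $O(d^2/m^2)$. Proper learning is polynomially worse. For $k$-term-DNF formulas on $n$ variables and samples of size at least of order $(kn)^2$, the least variance is $\Theta(n^{4/3}/m^2)$ if $k=1$ and $\Theta(k^2n^2/m^2)$ if $2\le k\le n/2$. The exponent $4/3$ governs halfspaces too. All these variances are attained together with the optimal order of the expected error.

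*Keywords:* Concept learning; Proper learning; Boolean function; Minimum variance; Cramér–Rao inequality

## 1. Introduction

A guarantee in the probably approximately correct (PAC) model [15] says that the error of a hypothesis is unlikely to be large. It does not say that two users of the same algorithm, working on the same problem, will obtain hypotheses of similar quality. For instance, let the target be a monomial on $n$ variables, and let a single positive example, of probability $1/m$, reveal all the irrelevant variables. A user who meets this example among her $m$ draws may end with no error at all. A user who misses it may end with an error of order $n/m$. Both outcomes have constant probability, and both comply with the best PAC bound.

In their paper on proper learning of $k$-term-DNF formulas, Apolloni and Gentile [1] adopt the variance of the error as a quality index. They call a procedure that is best in this respect a *uniform minimum variance unbiased learning procedure* (UMVULP), and take as their landmark the procedure that enumerates the class and returns the first consistent concept. They do not evaluate the variance. We ask:

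*How small can the variance of the error be, and does it matter whether learning is proper?*

For ordinary sample complexity, properness costs at most a logarithmic factor [3]. For $k$-term-DNF formulas it costs only a constant factor, and the known obstacle, due to Pitt and Valiant [14], is computational. For the variance we find an unconditional polynomial gap. The following orders are exact in the ranges stated in Section 4.3.

| Class | Hypotheses | Expected error | Least variance |
|---|---|---|---|
| any class of dimension $d$ | unrestricted | $d/m$ | $d/m^2$ |
| monomials; halfspaces of $\mathbb R^n$ | proper | $n/m$ | $n^{4/3}/m^2$ |
| $k$-term-DNF, $2\le k\le n/2$ | proper | $kn/m$ | $k^2n^2/m^2$ |

Our procedures share one idea. They first compute an error *level* that hardly depends on the sample. They then walk through the hypotheses in small steps until a fresh sample indicates that this level has been reached. They thus decline to profit from a lucky sample, and we show that a minimum variance procedure for proper learning of monomials cannot even be consistent.

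The three exponents reflect the available steps. An unrestricted hypothesis can change one point at a time. A monomial must change a whole literal. A formula with two terms can be confined to the words of an error-correcting code, where no small step exists.

Section 2 sets up the problem. Section 3 describes the hard distributions and proves the lower bounds. Section 4 presents the procedures, collects the main theorems and compares them with earlier work. Section 5 lists open problems.

## 2. Preliminaries

### 2.1. The learning problem

Let $\boldsymbol C$ be a class of subsets of a finite set $\boldsymbol X$. No constant below depends on the size of $\boldsymbol X$. A *procedure* is a possibly randomized map from $m$ independent examples, drawn from a distribution $P$ and labelled by a target $c\in\boldsymbol C$, to a hypothesis $h\subseteq\boldsymbol X$. It is *proper* if $h$ always belongs to $\boldsymbol C$, and *consistent* if $h$ always agrees with the examples. Its error is $P_{\rm error}=P(c\div h)$, where $\div$ is the symmetric difference.

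We write E and V for expectation and variance over the sample and the coins, $\|Y\|=(\mathrm EY^2)^{1/2}$, and $u_+=\max\{u,0\}$. The class $k$-term-DNF$(n)$ consists of the disjunctions of at most $k$ monomials on $\{0,1\}^n$. Contradictory monomials are allowed.

**Definition 1.** A procedure is a *$(t,v)$-procedure* if $\mathrm E(P_{\rm error})\le t$ and $\mathrm V(P_{\rm error})\le v$ for every $P$ and every $c\in\boldsymbol C$. We denote by $v(\boldsymbol C,m,t)$ the infimum of the values $v$ for which a $(t,v)$-procedure exists, and by $v_{\rm prop}(\boldsymbol C,m,t)$ the same infimum over proper procedures.

**Remark 1.** In [1] procedures are compared at each pair $(P,c)$ separately, and the optimality of symmetric procedures is derived from the theory of unbiased estimators. That theory does not apply here, because $P(c\div h)$ depends on the unknown $P$ and $c$ and is not a statistic. Definition 1 is the minimax version of the criterion. Symmetry is no restriction, since we may shuffle the sample first.

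We use the following known results.

**Theorem 1.** *There is an absolute constant $a$ such that, on $r\ge1$ examples, $\Pr(P_{\rm error}>a(d+z)/r)\le e^{-z}$ for all $z\ge0$ in each of these cases:*

(a) *any consistent proper procedure, with $d\ge\max\{1,\ln\#\boldsymbol C\}$* [2];

(b) *Hanneke's algorithm, with $d=d_{\rm VC}(\boldsymbol C)\ge1$* [8];

(c) *the maximum margin algorithm* SVM *for halfspaces of $\mathbb R^n$, with $d=n$* [3].

*Moreover, in any set $T$ labelled by a halfspace, at most $n+1$ points $x$ are mislabelled by* SVM$(T-\{x\})$ [16, 3].

### 2.2. Poisson samples and paths

Put $\nu=(m/10)P$. Our procedures use five independent *Poisson samples* $S_0,\dots,S_4$. In each of them the points $x$ occur independent Poisson numbers of times, with means $\nu_x$. Altogether they need more than $m$ examples with probability at most $e^{-m/6}$. In that event we output a fixed concept, which changes the mean and the variance of $P_{\rm error}$ by $O(m^{-2})$. We ignore this event from now on.

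Let $R(h)=\nu(c\div h)$, and let $R_i(h)$ be the number of mistakes of $h$ on $S_i$. To obtain an $(O(L/m),O(\sigma^2/m^2))$-procedure, with $L,\sigma\ge1$, it suffices to achieve $\mathrm ER(h)=O(L)$ and $\mathrm V(R(h))=O(\sigma^2)$.

Run an algorithm of Theorem 1 on a Poisson sample of intensity $\lambda P$, and put $a'=\max\{2a,8\}$. Then
$$\Pr\big(\lambda P_{\rm error}>a'(d+z)\big)\le2e^{-z}.\tag{1}$$
Indeed, the event is empty for $z\ge\lambda/8$, and the sample has fewer than $\lambda/2$ items with probability at most $e^{-\lambda/8}$. We always set
$$L=a'd,\qquad\langle u\rangle=\min\{u,L\}.$$
By (1), the output $h$ of such an algorithm on $S_i$ satisfies $\|(R(h)-L)_+\|=O(1)$.

We also need the Poincaré inequality for a function $F$ of a Poisson sample $S$ [13]:
$$\mathrm V(F(S))\le\sum_y\nu_y\,\mathrm E\big(F(S+y)-F(S)\big)^2,\tag{2}$$
where $S+y$ has one more copy of the point $y$.

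**Definition 2.** A *path* is a sequence of hypotheses along which every point changes its label at most once. A single hypothesis is a path.

**Lemma 1.** *Let $H$ be a union of at most $B$ paths, independent of $S_i$, with $\log2B=O(L)$. Put $\eta=\min\{1/2,\sqrt{(\log2B)/L}\}$. There is a random variable $Z\ge0$ with $(\mathrm EZ^3)^{1/3}=O(\sqrt{L\log2B})$ such that, for all $h\in H$,*
$$|R_i(h)-R(h)|\le\eta R(h)+Z,\qquad|\langle R_i(h)\rangle-\langle R(h)\rangle|\le\eta L+Z.$$

**Proof.** Along a path, $c\div h$ is the disjoint union of an increasing set and a decreasing set. The counts of a nested family of sets are distributed as the values of a unit Poisson process $\Pi$ at their masses. Apply the maximal inequality to the martingales $\exp(\pm\eta\Pi(u)-(e^{\pm\eta}-1)u)$. Since $e^{\pm\eta}-1\le\pm\eta+\eta^2$, we get
$$\Pr\big(\exists u:\ |\Pi(u)-u|>\eta u+z\big)\le2e^{-\eta z}.$$
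There are $2B$ nested families, so the first inequality holds with $\Pr(Z>2z)\le4Be^{-\eta z}$. This gives the moment bound. The second inequality is immediate if $R(h)\le L$. Otherwise it follows from $R_i(h)\ge(1-\eta)L-Z$. □

**Lemma 2.** *Let $Y\ge0$ have mean and variance at most $\lambda$. Then $\|(\langle Y\rangle-\langle\lambda\rangle)_+\|\le\sqrt L$. If $\mathrm EY=\lambda$, then $\|\langle Y\rangle-\langle\lambda\rangle\|\le\sqrt L$.*

**Proof.** For $\lambda\le L$, both quantities are at most $\|Y-\mathrm EY\|$. For $\lambda>L$, use $0\le L-\langle Y\rangle\le(L/\lambda)|\lambda-Y|$. □

## 3. Hard distributions and related lower bounds

Each lower bound fixes a target and moves the distribution along a segment
$$P_\theta=(1-\theta)Q+\theta Q',\qquad0\le\theta\le1/2.$$
At one end the procedure must err, and at the other it must be accurate. The following form of the Cramér–Rao inequality limits the speed of the transition.

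**Lemma 3.** *Let $Y$ be a real function of the output that does not depend on $\theta$. Then $f(\theta)=\mathrm E_\theta Y$ is a polynomial, and $|f'(\theta)|\le\sqrt{2m\mathrm V_\theta(Y)/\theta}$ for $0<\theta\le1/2$.*

**Proof.** Let $J$ be the number of examples drawn from $Q'$. It is binomial, and given $J$ the law of $Y$ does not depend on $\theta$. Hence $f$ is a polynomial and $f'(\theta)=\mathrm{Cov}(Y,J)/(\theta(1-\theta))$. Apply the Cauchy–Schwarz inequality. □

We also use the fact that, for any random variable $Y$ and $g>0$,
$$\mathrm V(Y)\ge g^2\Pr(Y=0)\Pr(Y\ge g).\tag{3}$$

### 3.1. Shattered sets

**Lemma 4.** *If $d_{\rm VC}(\boldsymbol C)=N+1\ge2$, $m\ge N$ and $t\le1/16$, then $v(\boldsymbol C,m,t)\ge2^{-10}N/m^2$.*

**Proof.** Consider a $(t,v)$-procedure. Let $x_0,\dots,x_N$ be shattered, let $Q$ be concentrated on $x_0$, and let $Q'$ be uniform on the other points. Put $Y=1$ if $h$ errs on $x_0$, and $Y=Q'(c\div h)$ otherwise. Under $P_\theta$ we have $Y=\min\{1,P_{\rm error}/\theta\}$. Therefore $\mathrm V_\theta(Y)\le v/\theta^2$ and $f(1/2)\le2t\le1/8$.

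At $\theta_0=N/(2m)$, each of $x_1,\dots,x_N$ is missed by the sample with probability at least $1/2$. Averaging over all labellings gives a target with $f(\theta_0)\ge1/4$. By Lemma 3,
$$\frac18\le\int_{\theta_0}^{1/2}\sqrt{2mv}\;\theta^{-3/2}\,d\theta\le4m\sqrt{v/N}.\qquad\square$$

### 3.2. Locks

We now formalize the example of the introduction.

**Definition 3.** A *lock of order $N\ge2$* in $\boldsymbol C$ consists of a nonempty set of at most $3N$ points called *guards*, of points $x_{i,b}$ for $1\le i\le N$ and $b\in\{0,1\}$, and, for each $w\in\{0,1\}^N$, of a point $z_w$ (the *key*) and a concept $c_w$. All these points are distinct, and:

(i) the concepts $c_w$ agree on the guards, and the label $\chi$ that $c_w$ gives to $x_{i,w_i}$ depends neither on $w$ nor on $i$;

(ii) for each $i$, no concept that is correct on the guards gives the label $\chi$ to both $x_{i,0}$ and $x_{i,1}$;

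(iii) a concept that agrees with $c_w$ on the guards and on $z_w$ agrees with it on every $x_{i,w_i}$.

*Examples of locks*

(a) *Monomials, $N\le n/2$.* Choose $2N$ variables $y_{i,b}$, and describe a point by its set of zero variables. The guards are $\emptyset$ and the sets $\{y_{i,0},y_{i,1}\}$. Put
$$x_{i,b}=\{y_{i,b}\},\qquad z_w=\{y_{1,w_1},\dots,y_{N,w_N}\},\qquad c_w=\bigwedge_iy_{i,1-w_i}.$$
Here $\chi=1$. A monomial that is correct on the guards is monotone and contains $y_{i,0}$ or $y_{i,1}$ for each $i$. This gives (ii) and (iii).

(b) *Halfspaces of $\mathbb R^N$.* Use the signs $\pm1$ as bits. The guards are $0$ and the vectors $\pm e_i$. Put
$$x_{i,b}=2be_i,\qquad z_w=\frac{w}{N-1/2},\qquad c_w=\Big\{x:\Big(1-\frac1{4N}\Big)w\cdot x<1\Big\}.$$
The guards are positive, while $z_w$ and the $x_{i,w_i}$ are negative. On this finite domain, a halfspace that is correct on the guards can be written $\{x:\alpha\cdot x<1\}$ with all $|\alpha_i|<1$. It cannot reject both $2e_i$ and $-2e_i$. If it rejects $z_w$, then $\alpha_iw_i\ge1/2$ for all $i$, so it rejects every $x_{i,w_i}$.

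**Lemma 5.** *Let $\boldsymbol C$ have a lock of order $N$, and let $m\ge3N^2$.*

(1) *If $t\le1/(200N)$, then $v_{\rm prop}(\boldsymbol C,m,t)\ge2^{-13}N^{4/3}/m^2$.*

(2) *For $N$ large enough, every consistent proper procedure has variance $\Omega(N^2/m^2)$ for some $P$ and $c$.*

**Proof.** For the target $c_w$, let $Q$ give mass $1/(2m)$ to each $x_{i,w_i}$ and spread the rest evenly over the guards. Each guard has mass at least $1/(6N)\ge N/(2m)$. Let $Q'$ be concentrated on $z_w$, and put
$$Y=\min\{1,(2m/N)\,Q(c_w\div h)\}.$$
Thus $Y=1$ if $h$ errs on a guard. Otherwise $Y$ is the fraction of the points $x_{i,w_i}$ on which $h$ errs.

Take $\theta=0$ and a uniformly random $w$. The sample misses $x_{i,w_i}$ with probability at least $1/2$, and it then carries no information on $w_i$. By (ii), with conditional probability at least $1/2$ the output errs on a guard or on $x_{i,w_i}$. We may therefore fix $w$ with $f(0)\ge1/4$.

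(1) Put $\theta_1=N^{2/3}/(16m)\le1/(12N)$, and suppose that we have a proper $(t,v)$-procedure with $v<\theta_1^2/32$. Let $\pi(\theta)$ be the probability that $h$ errs on a guard or on the key. In this event $P_{\rm error}\ge\min\{\theta,1/(12N)\}$. Outside it, $P_{\rm error}=0$ by (iii).

Consequently $\pi(1/2)\le12Nt<1/16$. By (3), $\pi$ cannot take the value $1/16$ on $[\theta_1,1/2]$. Since $\pi$ is continuous, $f(\theta_1)\le\pi(\theta_1)<1/16$.

For $\theta\le\theta_1$, the variable $Q(c_w\div h)$ differs from $P_{\rm error}$ by at most $\theta_1$. Its standard deviation is therefore at most $2\theta_1$, and that of $Y$ is at most $4m\theta_1/N$. Lemma 3 gives
$$\frac3{16}<f(0)-f(\theta_1)\le\frac{4m\theta_1}N\int_0^{\theta_1}\sqrt{\frac{2m}\theta}\,d\theta=\frac{8\sqrt2\,(m\theta_1)^{3/2}}N=\frac{\sqrt2}8,$$
a contradiction.

(2) Take $\theta=1/m$. With probability at least $1-1/e-3Ne^{-N/4}\ge1/2$, the sample contains the key and all the guards, and then the error is zero. With probability at least $1/4$, it misses the key. Conditionally on this, the sample is drawn from $Q$, so that $Y\ge1/8$ with probability at least $1/8$. The error is then at least $N/(32m)$. Apply (3). □

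### 3.3. Codes

Gallager [7] proved that there is $\delta>0$ with the following property. For every large multiple $N$ of 6, there is a binary linear code of length $N$ and minimum distance at least $\delta N$, defined by $N/2$ parity checks. Each check involves six coordinates, and each coordinate occurs in three checks. We impose these checks through labelled examples, in the manner in which [14] imposes the constraints of an NP-hard problem.

**Lemma 6.** *Let $2\le k\le n/2$, and let $N$ be a sufficiently large multiple of 6 with $k\le N\le kn/200$. If $m\ge N^2$ and $t\le1/(400N)$, then $v_{\rm prop}(k\text{-term-DNF}(n),m,t)=\Omega(N^2/m^2)$.*

**Proof.** *Switches.* Reserve $k$ address variables $a_1,\dots,a_k$, together with $\lfloor n/4\rfloor$ left variables and as many right variables. Call $\lfloor k/2\rfloor$ of the indices $1,\dots,k$ left and the others right. A *switch* is a pair $(j,u)$ of an index and a variable of the same side. Allocate distinct switches as follows:

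- to each coordinate $i$ of the code, two right switches $\beta_{i,0},\beta_{i,1}$ with a common index;
- to each check, 32 left switches with a common index, one for each assignment to its six coordinates that satisfies it.

There is room, because $n$ is large and so $\lfloor k/2\rfloor\lfloor n/128\rfloor\ge kn/400\ge N/2$.

For a codeword $w$, turn on the switches $\beta_{i,w_i}$ and, for each check, the switch of the restriction of $w$. Let $c_w$ be the formula whose $j$th term is the conjunction of $a_j$ and of the variables $u$ such that $(j,u)$ is on.

*Guards.* Let $p(J,U)$ be the point in which $a_j=1$ exactly for $j\in J$, and in which the zeros among the other variables form the set $U$. The guards are:

(g1) the negative point $p(\emptyset,\emptyset)$ and the $k$ positive points $p(\{j\},\emptyset)$;

(g2) for each coordinate and each check, the negative point $p(\{j\},U)$, where $\{j\}\times U$ is its set of switches;

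(g3) the positive point $p(\{j,j'\},\{u,u'\})$, whenever $(j,u)$ is the switch of an assignment that gives the value $b$ to a coordinate $i$, and $(j',u')=\beta_{i,1-b}$.

Their number is at most $k+1+3N/2+96N\le100N$. Every $c_w$ labels them as stated. For (g3), note that one of the two switches is off, and that the terms of one side contain no variable of the other side.

*Decoding.* Let $h\in k$-term-DNF$(n)$ be correct on the guards. A term that accepts $p(\{j\},\emptyset)$ must contain $a_j$, since it rejects $p(\emptyset,\emptyset)$. Hence $h$ has exactly one such term $\mu_j$ for each $j$, and no other term. Say that $(j,u)$ is on in $h$ if $\mu_j$ contains the literal $u$. Then $p(J,U)$ can be accepted only by a term $\mu_j$ with $j\in J$ that contains no variable of $U$. For $J=\{j\}$ this condition is also sufficient.

By (g2), every coordinate and every check has a switch on. Suppose that an assignment that is on gives the value $b$ to the coordinate $i$. By (g3), $\beta_{i,1-b}$ is off, and so $\beta_{i,b}$ is on. It follows that every coordinate has exactly one switch $\beta_{i,w'_i}$ on, and that $w'$ satisfies all the checks.

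Define the *test points* $x_i=p(\{j\},\{u\})$, where $(j,u)=\beta_{i,0}$. We have shown that the labels of $h$ on the test points form a codeword $w'$. Those of $c_w$ form $w$.

*The distributions.* Let $Q$ be uniform on the guards and $Q'$ uniform on the test points. Under $P_\theta$, every proper hypothesis has error either zero or at least $\min\{\delta\theta,1/(200N)\}$. Let $\pi(\theta)$ be the probability that the output errs on a guard or on a test point. Then $\pi(1/2)\le200Nt\le1/2$.

At $\theta_0=N/(16m)$, the sample contains fewer than $N/4$ test points with probability at least $3/4$. The code has dimension at least $N/2$, so at least four codewords then remain consistent. For a uniformly random target they are equally likely. Hence some $c_w$ has $\pi(\theta_0)\ge9/16$.

By continuity, $\pi(\theta)=1/2$ for some $\theta\in[\theta_0,1/2]$. There (3) gives
$$\mathrm V(P_{\rm error})\ge\frac14\min\Big\{\frac{\delta N}{16m},\frac1{200N}\Big\}^2=\Omega(N^2/m^2).\qquad\square$$

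## 4. The learning algorithm

### 4.1. Survey of the algorithm

All our procedures have the following form. Only PREPARE depends on the class.

```
LEVEL_LEARNING
  (τ, H) = PREPARE(S0, S1, S2, S3);
  return a hypothesis h in H that minimizes |R4(h) − τ|;
end
```

PREPARE returns a level $\tau\in[0,L]$ and a union $H$ of at most $B$ paths, with $\log2B=O(L)$. Let $\gamma=\min_{g\in H}|R(g)-\tau|$.

**Lemma 7.** *The output $h$ satisfies $\mathrm ER(h)\le L+O(\sigma)$ and $\mathrm V(R(h))=O(\sigma^2)$, where*
$$\sigma^2=\mathrm V(\tau)+\mathrm E\gamma^2+L\log2B.$$

**Proof.** Put $e=|R(h)-\tau|$. Apply Lemma 1 to $h$ and to a hypothesis that attains $\gamma$. By the choice of $h$,
$$e\le\gamma+\eta(L+\gamma)+\eta(L+e)+2Z.$$
Since $\eta\le1/2$, we get $e\le3\gamma+4\eta L+4Z$. Thus $\|R(h)-\tau\|=O(\sigma)$, and both claims follow. □

We say that $H$ has *step $W$* if any two of its members are joined by a sequence in $H$ along which $R$ changes by at most $W$ at a time. In that case
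$$\gamma\le W+\big(\tau-\max_HR\big)_++\big(\min_HR-\tau\big)_+.\tag{4}$$

### 4.2. Procedure description and analysis

#### 4.2.1. Unrestricted hypotheses

The level will be an average over $d=d_{\rm VC}(\boldsymbol C)$ hypotheses. Keeping a path to each of them would cost a factor $\log d$ in Lemma 7, so we first show how to keep only two.

• SELECT

Given $g_1,\dots,g_d$, independent of $S_3$, let $\hat u_j=\langle R_3(g_j)\rangle$, and let $\hat u$ be the average of these numbers. SELECT$^\pm$ returns $g_j$ with probability proportional to
$$\omega_j=\big(\pm(\hat u_j-\hat u)+\sqrt L\big)_+.$$

**Lemma 8.** *Let $u$ be the average of the numbers $u_j=\langle R(g_j)\rangle$, and let $g^\pm$ be the output of* SELECT$^\pm$. *Then $\|(u-\langle R(g^+)\rangle)_+\|$ and $\|(\langle R(g^-)\rangle-u)_+\|$ are $O(\sqrt L)$.*

**Proof.** We treat $g^+$; the other case is symmetric. Put $b_j=(u-u_j)_+$ and $e_j=\hat u_j-u_j+u-\hat u+\sqrt L$. If $\omega_j$ and $b_j$ are both positive, their sum is $e_j$. Hence $\omega_jb_j^2\le|e_j|^3$. Moreover $\sum_j\omega_j\ge d\sqrt L$. So the mean square of the selected $b_j$ is at most $\sum_j\mathrm E|e_j|^3/(d\sqrt L)$. This is $O(L)$ by Lemma 1 with $B=1$. □

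• PREPARE.U

1. Let $h_0$ be the output of Hanneke's algorithm on $S_0$. Assign the items of $S_0$ independently and uniformly to $d$ parts, and let $h_1,\dots,h_d$ be the outputs on the parts.
2. Obtain $h'_j$ by correcting $h_j$ at the points of $S_1$. Obtain $h''_j$ by correcting $h'_j$ at the points of $S_2$.
3. Let $D_j=\#(h'_j\div h''_j)$ and $\tau=\frac1d\sum_{j=1}^d\langle D_j\rangle$.
4. Let $g^+=\mathrm{SELECT}^+(h'_1,\dots,h'_d)$ and $g^-=\mathrm{SELECT}^-(h''_1,\dots,h''_d)$.
5. Let $H$ consist of two paths, from $h'_0$ to $g^+$ and from $h'_0$ to $g^-$, that change one point at a time.

**Lemma 9.** *For* PREPARE.U, *$\sigma^2=O(d)$.*

**Proof.** *The level.* Given $h_j$, the variable $D_j$ is a sum of independent indicators, with mean
$$\lambda_j=\sum_{x\in c\div h_j}e^{-2\nu_x}(e^{\nu_x}-1).$$
Put $\bar\tau=\frac1d\sum_j\langle\lambda_j\rangle$. Lemma 2 gives $\|\tau-\bar\tau\|\le\sqrt L$. The parts of $S_0$ are independent Poisson samples, so $\mathrm V(\bar\tau)\le L^2/d$. Hence $\mathrm V(\tau)=O(d)$. It remains to bound the three terms of (4).

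*The upper end.* We have $D_j\le R_2(h'_j)$, and $h'_j$ is independent of $S_2$. Lemma 1 for each $h'_j$, followed by Lemma 8, gives $\|(\tau-R(g^+))_+\|=O(\sqrt L)$.

*The lower end.* Given $h_j$, the variable $R(h''_j)$ has mean $\sum\nu_xe^{-2\nu_x}$ and variance at most $\sum\nu_x^2e^{-2\nu_x}$, with sums over $c\div h_j$. Both are at most $\lambda_j$, because $\max\{u,u^2\}\le e^u-1$ for $u\ge0$. Lemmas 2 and 8 give $\|(\langle R(g^-)\rangle-\bar\tau)_+\|=O(\sqrt L)$. Since
$$\min_HR\le\langle R(g^-)\rangle+(R(h_0)-L)_+,$$
we get $\|(\min_HR-\tau)_+\|=O(\sqrt L)$.

*The step.* A point that changes along $H$ is mislabelled by some $h_j$ and is absent from $S_1$. Let $W$ be the largest mass of such a point. By (1) with intensity $\nu/d$, we have $\mathrm ER(h_j)=O(d^2)$. So the expected number of points of mass at least 1 that are mislabelled by some $h_j$ is $O(d^3)$. Hence $\Pr(W>u)=O(d^3e^{-u})$ for $u\ge1$, and $\|W\|=O(\log2d)$. □

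#### 4.2.2. Monomials and halfspaces

Put $s=\lceil n^{2/3}\rceil+1$. We shall obtain steps of size $O(s)$ and a level of variance $O(n^2/s)$. The exponent $4/3$ comes from balancing $s^2$ against $n^2/s$.

• PREPARE.M (monomials; $d=2n$ in Theorem 1(a))

1. For each literal $l$, let $M_l$ be the number of positive examples in $S_1$ that violate $l$.
2. For $0\le i<s$, let $g_i$ be the conjunction of the literals with $M_l\le i$.
3. Let $\tau=\frac1s\sum_{i<s}\langle R_2(g_i)\rangle$.
4. Let $H$ be a path from $g_0$ to $g_{s-1}$ that adds one literal at a time.

**Lemma 10.** *For* PREPARE.M, *$\sigma^2=O(n^{4/3})$.*

**Proof.** Let $A_l$ be the set of points of $c$ that violate $l$. Each $g_i$ contains all the literals of $c$, so its error set is $E_i=\bigcup_{M_l\le i}A_l$. Put $E_{-1}=\emptyset$ and
$$u_i=\langle\nu(E_i)\rangle,\qquad\Phi=\frac1s\sum_{i=0}^{s-1}u_i.$$
By Lemma 1, $\|\tau-\Phi\|=O(\sqrt L)$.

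The path has step $W=\max\{\nu(A_l):M_l<s\}$, where $\max\emptyset=0$. For $u\ge2s$, the Chernoff bound gives $\Pr(W>u)\le2ne^{-u/8}$. Hence $\|W\|=O(s)$. Moreover $\langle R(g_0)\rangle\le\Phi\le R(g_{s-1})$, and $g_0$ is consistent with $S_1$. By (1) and (4), $\|\gamma\|=O(s)$.

We bound $\mathrm V(\Phi)$ through (2). Adding a point $y$ to $S_1$ raises each $M_l$ by at most one. Thus $E_i$ can lose only points of the layer $E_i-E_{i-1}$. Let $f_i(y)$ be the fraction of the mass of this layer that it loses, with $f_i=0$ for a layer of mass zero.

Each point of the layer lies in some $A_l$ with $M_l=i$, and it can be lost only if $y\in A_l$. Therefore
$$\sum_y\nu_yf_i(y)\le W.$$
Since $\langle\cdot\rangle$ is concave, $u_i$ decreases by at most $f_i(y)\Delta_i$, where $\Delta_i=u_i-u_{i-1}\ge0$. Also $\sum_i\Delta_i\le L$. It follows that
$$\sum_y\nu_y\Big(\frac1s\sum_if_i(y)\Delta_i\Big)^2\le\frac L{s^2}\sum_i\Delta_i\sum_y\nu_yf_i(y)\le\frac{L^2W}{s^2}.$$
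Hence $\mathrm V(\Phi)=O(L^2/s)=O(n^{4/3})$. □

• PREPARE.H (halfspaces on a finite $\boldsymbol X\subseteq\mathbb R^n$; $d=n$ in Theorem 1(c))

1. Let $M_x$ be the multiplicity of $x$ in $S_1$, and let $T_0=\{x:M_x>0\}$. Put $\psi(i)=(1-i/s)_+^2$.
2. For $j=1,\dots,s$, form $T_j$ by retaining each point $x$ independently with probability $1-\psi(M_x)$.
3. Let $h_j=\mathrm{SVM}(T_j)$ for $0\le j\le s$, and $\tau=\frac1s\sum_{j=1}^s\langle R_2(h_j)\rangle$.
4. Let $H$ consist of paths of halfspaces from $h_0$ to each $h_j$ that change one point at a time.

The following lemma is proved in the appendix.

**Lemma 11.** *These paths exist, and for* PREPARE.H, *$\sigma^2=O(n^{4/3})$.*

#### 4.2.3. Formulas learned from small samples

The proof of Lemma 6 needs a sample so large that a single guard outweighs all the test points. The next routine shows that a large sample is really necessary.

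View a $k$-term formula as a subset of the $d=2kn$ possible occurrences of literals, and take $L$ from Theorem 1(a). Call the formula *short* if it has at most $K=\lceil(m^2/n)^{1/3}\rceil$ occurrences.

• PREPARE.S

1. Let $h_0$ be a formula consistent with $S_0$.
2. Let $\tau$ be the minimum of $\langle R_1(g)\rangle$ over short formulas $g$.
3. Put all short formulas in $H$. For each set of at most $K$ occurrences of $h_0$, add the path that deletes the other occurrences in a fixed order.

**Lemma 12.** *For fixed $k$ and $n\le m\le n^2$,* PREPARE.S *has $\sigma^2=O\big((mn)^{2/3}\log(2n^2/m)\big)$.*

**Proof.** Here $B\le2(ed/K)^K$, so $L\log2B$ obeys the stated bound. Let $\tau^*$ be the minimum of $\langle R(g)\rangle$ over short formulas. This number is not random, and $\|\tau-\tau^*\|=O(\sqrt{L\log2B})$ by Lemma 1. If $\tau^*<L$, it is the error of a member of $H$, and we are done.

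Otherwise every short formula has $R\ge L$. Scan the occurrences of $h_0$ in the fixed order, and delete one exactly when this enlarges its term by a set of $\nu$-mass at most $km/K$. Within a term, the sets associated with the retained literals are disjoint: the points of each violate that literal and satisfy the other retained ones. So each term retains fewer than $K/k$ literals, and the scan follows a path of $H$ to a short formula. Its steps are at most $km/K$. Consequently
$$\gamma\le|\tau-\tau^*|+km/K+(R(h_0)-L)_+,$$
and $m/K\le(mn)^{1/3}$. □

### 4.3. The variance of learning *k*-term-DNF(*n*)

We can now match the upper and lower bounds. Below, $\kappa$ is a sufficiently large absolute constant. The constants implied in Theorems 2 and 3 are absolute too.

**Theorem 2.** *If $d=d_{\rm VC}(\boldsymbol C)\ge2$ and $\kappa d/m\le t\le1/16$, then*
$$v(\boldsymbol C,m,t)=\Theta(d/m^2).$$

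**Proof.** Combine Lemma 4 with Lemmas 7 and 9. □

The lower limit on $t$ is necessary up to a constant, since the minimax expected error has order $d/m$ [6].

**Theorem 3.** *Let $n$ be large enough, $1\le k\le n/2$, $\boldsymbol C=k\text{-term-DNF}(n)$, and $2\kappa kn/m\le t\le1/(kn)$. Then $v(\boldsymbol C,m,t)=\Theta(kn/m^2)$, whereas*
$$v_{\rm prop}(\boldsymbol C,m,t)=\begin{cases}\Theta(n^{4/3}/m^2)&\text{if }k=1,\\[2pt]\Theta(k^2n^2/m^2)&\text{if }k\ge2.\end{cases}$$
*In the range given for $k=1$, halfspaces have $v_{\rm prop}=O(n^{4/3}/m^2)$ on every finite subset of $\mathbb R^n$, and this order is attained on some finite subset.*

**Proof.** Use $k$ address variables as in Lemma 6. The $k(n-k)$ points $p(\{j\},\{u\})$, with $u$ any other variable, are shattered. Also $\#\boldsymbol C\le2^{2kn}$. Thus $kn/2\le d_{\rm VC}(\boldsymbol C)\le2kn$, and Theorem 2 gives the first claim.

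The range of $t$ implies $m\ge2\kappa(kn)^2$. For monomials and halfspaces, use Lemma 5 with $N=\lfloor n/200\rfloor$, and Lemmas 7, 10 and 11.

For $k\ge2$, use Lemma 6 with $N$ the largest multiple of 6 not exceeding $kn/400$. In the other direction, Theorem 1(a) shows that any consistent proper procedure has $\|P_{\rm error}\|=O(kn/m)$. □

Recall from [1] that $P$ is a *butterfly distribution* if adding at most $k$ compatible literals to a monomial of non-negligible probability divides its probability by at most $q^*=\mathrm{poly}(n)$. These distributions remove the computational obstacle to proper learning. They do not remove the statistical one.

**Corollary 1.** *Let $k$ be fixed and $m=\mathrm{poly}(n)$. The claims of Theorem 3 on $k$-term-DNF$(n)$ remain true if Definition 1 ranges only over butterfly distributions with $q^*=(nm^4)^k$.*

**Proof.** Given any $P$, flip each bit independently with probability $\rho=1/(nm^4)$. In the new distribution each bit takes either value with probability at least $\rho$, given all the others. So it is a butterfly distribution with $q^*=\rho^{-k}$.

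Its total variation distance from $P$ is at most $m^{-4}$. Hence the mean and the variance of the error of any procedure change by $O(m^{-3})$. A $(t,v)$-procedure for butterfly distributions is thus a $(2t,v+O(m^{-3}))$-procedure for all distributions. The lower bounds apply again, after halving $N$ in Lemmas 5 and 6. □

Finally, we locate the sample size beyond which a rate-optimal proper procedure can no longer keep its fluctuations small relative to $n/m$.

**Corollary 2.** *Fix $k\ge2$, let $m=m(n)\ge n$, and put $t=2\kappa kn/m$. As $n\to\infty$,*
$$v_{\rm prop}(k\text{-term-DNF}(n),m,t)=o(n^2/m^2)\quad\text{if and only if}\quad m=o(n^2).$$

**Proof.** If $m=o(n^2)$, Lemma 12 gives $\sigma=o(n)$, and Lemma 7 applies. Otherwise $m\ge\varepsilon n^2$ for some $\varepsilon>0$ and infinitely many $n$. For these $n$, Lemma 6 applies with $N\sim\varepsilon'n$, where $\varepsilon'>0$ depends only on $\varepsilon$ and $k$. □

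### 4.4. Comparison with the state of the art

To our knowledge, the best previous distribution-free bound on the variance for a general class is $O(d^2/m^2)$, obtained by integrating the optimal tail bound of [8]. For proper learning of monomials and halfspaces, [2, 3] give $O(n^2/m^2)$ in the same way. Theorems 2 and 3 gain the factors $d$ and $n^{2/3}$, and show that no further gain is possible.

A sharper analysis of the classical proper algorithms could not give these results. By Lemma 5(2), the elimination algorithm of [15], the SVM and the enumerative procedure of [1] all have worst-case variance of order $n^2/m^2$ on these classes when $m\ge3n^2$.

A variance of order $d/m^2$ is known where the error has an exact Beta law, as in the fully supported convex programs of Campi and Garatti [4]. For other convex programs their Beta law is only a stochastic upper bound, which does not force concentration. Kur, Putterman and Rakhlin [12] study a different quantity, the variance of the fitted function in regression.

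Several ingredients have precedents.

- Hopkins, Impagliazzo and Ye [10] average independent runs of a learner and treat heavy points separately, as PREPARE.U does. Their aim is agreement between two runs that share their coins, while our variance is also taken over the coins.
- The passage through a critical distribution by continuity is familiar from lower bounds on replicability [11].
- Derumigny and Schmidt-Hieber [5] use information inequalities to prove trade-offs between bias and variance.
- Sudden transitions to perfect learning, which Lemma 6 exploits, are studied in [9].

## 5. Conclusions and open problems

The variance criterion of [1] separates learning problems that expected error does not. With unrestricted hypotheses, the least variance depends only on the Vapnik–Chervonenkis dimension. With proper hypotheses it depends on the class, and its exponent changes between one term and two.

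Three questions remain.

(i) What is the exact order of $v_{\rm prop}$ for $n\ll m\ll n^2$? Our bounds do not match in this range.

(ii) Which combinatorial parameter of a class determines $v_{\rm prop}$ for large samples?

(iii) What happens under classification noise? All our results concern noise-free examples.

## Appendix A

**Proof of Lemma 11.** *The paths.* Represent $h_0$ and $h_j$ by affine functions that do not vanish on $\boldsymbol X$, and interpolate linearly. Each point changes sign at most once. After a small generic perturbation of the two functions, no two points change sign at the same time.

*The step.* Let $W$ be the largest mass of a point mislabelled by some $h_j$, $0\le j\le s$. Then $H$ has step $W$.

Fix $j$. The events $x\in T_j$ are independent; let $p_x$ be their probabilities. Let $q_x$ be the probability that SVM$(T_j-\{x\})$ mislabels $x$. By Theorem 1, $\sum_xp_xq_x\le n+1$. The hypothesis $h_j$ mislabels $x$ with probability $(1-p_x)q_x$. If $\nu_x>2s$, then $1-p_x\le\Pr(M_x<s)\le e^{-\nu_x/8}$. Summing over $x$ and $j$,
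$$\mathrm EW^2\le4s^2+(s+1)(n+1)\sup_{u>2s}\frac{u^2}{e^{u/8}-1}=O(s^2).$$

Put $F(T)=\langle R(\mathrm{SVM}(T))\rangle$ and $\Phi=\frac1s\sum_{j=1}^sF(T_j)$. By Lemma 1, $\|\tau-\Phi\|=O(\sqrt L)$. Also
$$\min_HR-(R(h_0)-L)_+\le\Phi\le\max_HR.$$
So (1) and (4) give $\|\gamma\|=O(s)$. Moreover $L\log2B=O(n\log2n)$.

*The level.* Given $S_1$, the sets $T_1,\dots,T_s$ are independent. Hence
$$\mathrm V(\Phi)\le L^2/s+\mathrm V\big(\mathrm E(F(T_1)\mid S_1)\big).\tag{A.1}$$
We claim that, for a Poisson variable $M$ of any mean $\lambda>0$, the variable $\psi=\psi(M)$ satisfies
$$\mathrm V(\psi)\le\frac{10}s\,\mathrm E\psi\,(1-\mathrm E\psi).\tag{A.2}$$
Since $|\psi(i+1)-\psi(i)|\le(2/s)\sqrt{\psi(i)}$, inequality (2) gives $\mathrm V(\psi)\le4\lambda\,\mathrm E\psi/s^2$. We distinguish two cases.

*Case 1: $\lambda\le s$.* We have $1-\psi\ge\min\{M,s\}/s\ge M/s-M^2/(4s^2)$. Taking expectations gives $1-\mathrm E\psi\ge\lambda/(2s)$, and (A.2) follows.

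*Case 2: $\lambda\ge s$.* The ratio $\mathrm E\psi^2/\mathrm E\psi$ is the mean of $\psi(i)$ under weights proportional to $\psi(i)\lambda^i/i!$. Its derivative in $\log\lambda$ is the covariance of $\psi(i)$ and $i$ under these weights, which is at most zero. At $\lambda=s$ we have $\mathrm E\psi\le\mathrm E(1-M/s)^2=1/s$, and the ratio equals $\mathrm E\psi+\mathrm V(\psi)/\mathrm E\psi\le5/s$. For all $\lambda\ge s$ we thus have $\mathrm V(\psi)\le5\mathrm E\psi/s$ and $\mathrm E\psi\le1/2$. This proves (A.2).

We conclude by the tensorization of maximal correlation [17]. Let $\xi_x$ be the indicator of $x\in T_1$, with mean $p_x$, and expand $F(T_1)$ in the orthogonal products $\prod_{x\in U}(\xi_x-p_x)$. Conditioning on $S_1$ replaces each factor by $1-\psi(M_x)-p_x$. The new products are again orthogonal. By (A.2), the variance of each factor is multiplied by at most $\min\{1,10/s\}$. So the last term of (A.1) is at most $10\mathrm V(F(T_1))/s\le10L^2/s$. Therefore $\mathrm V(\tau)=O(n^{4/3})$. □
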